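# Three Rates for Closing Duality Gaps in Integer Programs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fisher and Shapiro [17] combined Gomory's group relaxation [18] with Lagrange multipliers in order to bound the value of an integer programming (IP) problem

$$v=\min\{cx : x\in P\cap Z^n\},\qquad P=\{x\in R^n : Ax\ge b\}. \tag{1.1}$$

The data are integers, sign restrictions are included among the rows, and $v$ is assumed finite. A linear programming (LP) basis selects $n$ independent rows, those with nonbasic slacks, and these define a cone $Q\supseteq P$. Multipliers $u\ge0$ on the other rows give the bound and the cut

$$L(u)=\inf_{x\in Q\cap Z^n}\{cx-u(Ax-b)\},\qquad cx-u(Ax-b)\ge L(u). \tag{1.2}$$

The dual value $\sup_u L(u)$ is the minimum of $cx$ over $P\cap\operatorname{conv}(Q\cap Z^n)$. When it falls short of $v$, one can add the cut, choose a new basis and form a new dual [17; section 3]. We determine how often this must be done in the worst case, when $n$ is fixed and the best choices are made. Rows implied by the current LP, that is, surrogate constraints, may be adjoined at any time.

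It is useful to let the number of selected rows vary. A *$k$-cut* for a set $K$ is a rational inequality valid on $Q\cap Z^n$, where $Q\supseteq K$ is defined by at most $k$ rational inequalities, called the *premises*. It is a *corner cut* if the premises have linearly independent normals. Every cut (1.2) is a corner cut. A *round* adds all $k$-cuts at once.

The *gap* of (1.1) is $v$ minus the LP value, and it is *closed* when $cx\ge v$ has become valid. Let $R_{n,k}(G)$ be the largest number of rounds needed to close the gap, over all problems with $n$ variables and gap at most $G$. The number of rows and the size of the coefficients are unrestricted.

The answer involves one geometric constant. An affine function is *primitive* if it maps the integer points onto $Z$. A polytope with integer vertices is *hollow* if it is full-dimensional and has no interior integer point. A *fence* for a hollow polytope is a finite list of primitive functions that are non-negative on it and are not all positive at any integer point. Let $\psi(d)$ be the least $t$ such that every hollow polytope in $R^d$ has a fence with at most $t$ members. Appendix A shows that

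$$\psi(1)=2,\quad \psi(2)=3,\quad \psi(3)=6,\qquad 2^{d-1}<\psi(d)\le 2^d\quad(d\ge1). \tag{1.3}$$

**Theorem 1.1.** Fix $n\ge2$ and $k\ge1$. As $G\to\infty$,

$$R_{n,k}(G)=\begin{cases}\Theta(G)&\text{if } k<n,\\ \Theta(\log G)&\text{if } n\le k<\psi(n-1),\\ \Theta(1)&\text{if } k\ge\psi(n-1).\end{cases}$$

In the last two cases the upper bound also holds for the total number of cuts. In the last case, a number of rounds depending only on $n$ turns every rational polyhedron in $R^n$ into its integer hull.

**Theorem 1.2.** For $n\le3$, the gap of every problem (1.1) can be closed by an absolutely bounded number of corner cuts. For each fixed $n\ge4$, a gap of at most $G$, where $G\ge2$, can be closed by $O(\log G)$ corner cuts, and some problems require $\Omega(\log G)$ rounds of all corner cuts.

An example with four variables is

$$\begin{aligned}\max\ & z\\ \text{s.t. }& z\le G(x_i+x_j-2),\quad z\le G(4-x_i-x_j),\qquad 1\le i<j\le3,\\ & x_1,x_2,x_3,z\ \text{non-negative integer.}\end{aligned} \tag{1.4}$$

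Its value is $0$. Yet if $G=4^t$, its LP bound is at least $4^{t-r}$ after $r\le t$ rounds, even if every group problem of every basis is solved in every round.

The lower bounds apply to every rule for choosing bases, multipliers and surrogate constraints. The upper bounds are existence statements, and may use bases and multipliers that are not optimal. The constant in the third case comes from a compactness argument and is not explicit.

Bell and Fisher [6] studied changes of basis in the dual, and the intersection of all corner polyhedra. Bell and Shapiro [7] closed the gap by enlarging the group beyond that of a basis, an operation we do not consider. By the theorem of Doignon [16], Bell [5] and Scarf [21], a single cut closes the gap if $k\ge2^n-1$. Our round is the $k$-aggregation closure of Bodur et al. [8], except that sign restrictions count as premises. For packing problems they bound its rank from below in terms of the ratio of the LP and IP values.

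Some cases of Theorem 1.1 are known. The 1-cuts are the Chvátal–Gomory cuts, for which the rate $\Theta(G)$ can be found in [11]. Split cuts are 2-cuts, and split rank is at most two in the plane [4]. It is unbounded in dimension three [10]. Del Pia and Weismantel [15] and Del Pia [14] showed that integral polyhedra without interior integer points govern the finite convergence of disjunctive cuts in mixed integer programming. Their number of rounds depends on the problem, whereas our main task is to bound it by the dimension alone. Averkov, Basu and Paat [1] found a different threshold, $2^{d-1}+1$ facets, for approximating $d$-row corner polyhedra by one round of intersection cuts.

Section 2 develops three ways of constructing cuts. Section 3 uses them to prove the upper bounds, and section 4 gives the matching examples. Open questions are collected in section 5, and the facts about $\psi$ in Appendix A.

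## 2. Construction of Cuts and Their Properties

In this section and the next, polyhedra and affine functions are rational unless they arise as limits or from separation. Cuts are written $g\le0$.

We note first that for bounded $P$, every corner cut is implied by a cut of the form (1.2). Extend its premises to $n$ independent valid rows, defining $Q$. Adjoin the row $cx+g(x)+N\ge0$, which is valid on $P$ for large $N$. Give this row multiplier one and all other rows multiplier zero. Then $L(u)\ge-N$, and (1.2) implies $g\le0$.

Call a polyhedron $P$ and an affine function $f$ a *standard pair* if

$$f\le1\ \text{on }P,\qquad f\le0\ \text{on }P\cap Z^n.$$

The *cap* of $f$ is $P\cap\{f>0\}$. Our object is to make it empty. The first two facts below follow from LP duality. The third is Khinchine's flatness theorem (see [19]).

**(F1)** If $f$ is bounded above on $P$, and $f\le0$ on $P\cap\{\ell\le0\}$, then $f\le\alpha\ell$ on $P$ for some $\alpha\ge0$.

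**(F2)** If a hyperplane $F$ meets $P$, an affine function on $F$ that is non-positive on $P\cap F$ has an affine extension that is non-positive on $P$.

**(F3)** There is an integer $W_n$ such that for every standard pair in $R^n$, some primitive $\ell$ satisfies $0<\ell<W_n$ on the cap.

An affine unimodular change of variables makes any primitive $\ell$ a coordinate. We may therefore identify $F=\{\ell=0\}$ and its integer points with $R^{n-1}$ and $Z^{n-1}$.

As in Cook, Coullard and Turán [12], we shall use flatness and induction on the dimension. Their argument lifts cuts from faces. We must lift from hyperplanes that pass through $P$, and this requires some control over the cuts.

**Definition 2.1.** A cut for $P$ whose premises define $Q$ is *$B$-tame relative to $f$* if it can be written $g\le0$, after positive scaling, with

$$g\le B\ \text{on }Q,\qquad g\le f+B\ \text{on }P. \tag{2.1}$$

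Consider a sequence of cuts, each for the polyhedron left by its predecessors. It has *cost at most $B$ relative to $f$* if it has at most $B$ members and each is $B$-tame. It *derives* every inequality valid for the final polyhedron.

We continue to write $P$ for the current polyhedron, and costs are relative to $f$ unless stated otherwise. Cost bounds add when sequences are joined. Dividing (2.1) by $a$ gives the following rule.

**(F4)** Suppose $f'\le af+b$ on $P$, with $a>0$ and $b\ge0$. A sequence of cost at most $B$ relative to $f'$ has cost at most $\max\{B,(B+b)/a\}$ relative to $f$.

**Lemma 2.1.** Let $\ell_1,\dots,\ell_t$ be primitive functions that are not all positive at any integer point, and put $w=\sup_x\min_i\ell_i(x)$. Suppose $f\le1$ on $P$, and every $\ell_i$ is positive on the cap of $f$. Then $w$ is finite, and $f\le0$ can be derived by $t$-cuts at cost at most $\max\{t+1,w\}$.

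Proof: Necessarily $t\ge2$. Every point is within bounded distance of an integer point, so $w$ is finite. By (F1), $f\le\alpha_i\ell_i$ on $P$ with $\alpha_i\ge0$.

Suppose $\alpha_i>1$. The premises $f\le1$ and $f\le\alpha_i\ell_i$ imply $f\le\ell_i$ at integer points: use the first if $\ell_i\ge1$ and the second if $\ell_i\le0$. This cut is 1-tame, because the premises give

$$\frac{f-\ell_i}{1-1/\alpha_i}\le f\le1.$$

After at most $t$ such cuts we may therefore assume that every $\alpha_i\le1$. The $t$ premises $f\le\alpha_i\ell_i$ now imply $f\le0$ at integer points, and $f\le\max\{0,w\}$ at real points. So $f\le0$ is the last cut. ∎

**Lemma 2.2.** Let $\ell$ be primitive. Suppose $f\le1$ on $P$, and $f\le0$ at every point of $P$ where $\ell$ is an integer. Then $f\le0$ can be derived by corner cuts at cost at most $3$.

Proof: We may assume the cap is not empty. It is convex, so after adding an integer to $\ell$ we have $0<\ell<1$ on it.

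If the linear parts of $f$ and $\ell$ are independent, apply Lemma 2.1 to $\ell$ and $1-\ell$. Both $\alpha_i$ are positive since the cap is not empty. Hence each pair of premises used there is independent.

Otherwise $f=a\ell+b$, and we may take $a\ge0$ by exchanging $\ell$ and $1-\ell$. Then $\beta=\max_P\ell<1$. If $b\le0$, the single premise $\ell\le\beta$ gives the 1-tame cut $f\le0$. If $b>0$, then $P$ misses $\{\ell=0\}$, so $\ell$ and $f$ are positive on $P$. The same premise then gives the 1-tame cut $\ell\le0$, which makes $P$ empty. ∎

The next lemma lifts a cut from a hyperplane. One might expect to need a new premise for each side of the hyperplane. Tameness saves one of the two, and the exact thresholds depend on this saving.

**Lemma 2.3.** Let $\ell$ be primitive, and suppose $F=\{\ell=0\}$ meets $P$. Let $B$ be a positive integer, put $M=2B+2$, and suppose

$$f\le1-M|\ell|\quad\text{on }P. \tag{2.2}$$

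Let $g\le0$ be a $B$-tame $k$-cut for $P\cap F$ in the space $F$. Then it is the restriction to $F$ of an $M$-tame $(k+1)$-cut for $P$. If the first is a corner cut, so is the second.

Proof: Scale $g$ as in (2.1), and let the premises be $a_i\le0$. By (F2) we can extend these functions to $R^n$ so that $a_i\le0$ and $g\le f+B$ on $P$.

The premises imply $g\le B$ on $F$. By LP duality there is an identity on $R^n$

$$g=\gamma+\kappa\ell+\sum_i\mu_ia_i,\qquad \gamma\le B,\quad\mu_i\ge0.$$

Changing the sign of $\ell$ if necessary, assume $\kappa\ge0$. Take the additional premise

$$g\le B+1-M\ell, \tag{2.3}$$

which is valid on $P$ by (2.2), and put $g^*=g+(B+1)\ell$. At points satisfying all the premises,

$$g^*\le B+(B+1)\ell\quad\text{if }\ell\le0,\qquad g^*\le(B+1)(1-\ell)\quad\text{if }\ell\ge0.$$

Thus $g^*\le B+1$ at all these points, and $g^*\le0$ at those with $|\ell|\ge1$. At the integer points among them with $\ell=0$, we have $g^*=g\le0$. So $g^*\le0$ is a $(k+1)$-cut.

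On $P$ we have $(B+1)\ell\le(1-f)/2$, and hence $2g^*\le f+2B+1$. Therefore $2g^*$ satisfies (2.1) with constant $M$.

Finally, suppose the normals of the $a_i$ are independent in $F$. Their extensions are then independent together with the normal of $\ell$. The normal of (2.3) is that of $\sum\mu_ia_i+(\kappa+M)\ell$, and $\kappa+M>0$. So the new premises are independent. ∎

## 3. Closing of Duality Gaps

We first show that a result in dimension $n-1$ can be applied to a hyperplane whenever $f$ is sufficiently negative on one of the neighboring hyperplanes.

**Lemma 3.1.** Let $n\ge2$ and $\eta\in\{0,\tfrac12\}$. Suppose that for every standard pair in $R^{n-1}$, the inequality $f\le\eta$ can be derived by $k$-cuts at cost at most $B$, a positive integer. Put $M=2B+2$.

Let $(P,f)$ be a standard pair in $R^n$, let $\ell$ be primitive, and suppose

$$f\le-3M\quad\text{on }P\cap\{\ell=-1\}.$$

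Then corner cuts and $(k+1)$-cuts, of cost bounded in terms of $B$, make $f\le\eta$ valid on $P\cap\{\ell=0\}$. Corner cuts suffice if they suffice in dimension $n-1$.

Proof: Put $F=\{\ell=0\}$. We may assume that $f(p)>0$ for some $p\in P\cap F$. If $q\in P$ and $\ell(q)=-t\le-1$, then $\ell=-1$ at $p+(q-p)/t$, and so $f(q)\le-3Mt$. Thus

$$f\le3M\ell\quad\text{on }P\cap\{\ell\le-1\}. \tag{3.1}$$

Together with $f\le1$, this gives $-M\ell\le M+(1-f)/3$ throughout $P$. Define $f_1=f-M\ell$ and $f_2=f-2M\ell-1$. On $P$ we have

$$f_1\le\tfrac23f+M+\tfrac13,\qquad f_2\le\tfrac13f+2M-\tfrac13\le2M. \tag{3.2}$$

Moreover, $f_2\le0$ wherever $\ell\ge0$ on $P$, and by (3.1) also wherever $\ell\le-1$. Apply Lemma 2.2 to $f_2/(2M)$ and derive $f_2\le0$. The inequalities $f\le1$ and $f_2\le0$ together say that $f_1\le1-M|\ell|$.

Now take a derivation of $f\le\eta$ for the standard pair $(P\cap F,f)$. Since $f_1=f$ on $F$, Lemma 2.3 lifts its cuts in turn to cuts that are $M$-tame relative to $f_1$. We stop if $P\cap F$ becomes empty. By (3.2) and (F4), both stages have cost relative to $f$ bounded in terms of $B$. ∎

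**Lemma 3.2.** For every standard pair in $R^n$ and every rational $\varepsilon>0$, the inequality $f\le\varepsilon$ can be derived by corner cuts at a cost bounded in terms of $n$ and $\varepsilon$.

Proof: For $n=1$ use Lemma 2.2. For $n\ge2$, induction supplies the hypothesis of Lemma 3.1 with $\eta=\frac12$ and with corner cuts. Let $M$ be as in that lemma. By (F3), choose a primitive $\ell$ with $0<\ell<W_n$ on the cap.

Put $\delta_j=(6M+2)^{-j}$. We obtain successively, for $j=0,\dots,W_n-1$,

$$f\le1-\delta_j\quad\text{on }P\cap\{\ell=j\}. \tag{3.3}$$

This is already true for $j=0$. Suppose it holds for $j-1$, and put

$$\tau=\delta_{j-1}/(3M+1),\qquad f'=(f-1+\tau)/\tau.$$

The pair $(P,f')$ is standard, and $f'\le-3M$ on $P\cap\{\ell=j-1\}$. Lemma 3.1, applied to $f'$ and $\ell-j$, gives $f'\le\frac12$ on $P\cap\{\ell=j\}$. This is (3.3).

With $\delta=\delta_{W_n-1}$, we now have $f\le1-\delta$ at every point of $P$ where $\ell$ is an integer. Lemma 2.2, applied to $f-1+\delta$, derives this inequality on all of $P$. By (F4) the cost so far is bounded in terms of $n$. Repeat the argument with $f/(1-\delta)$, and so on. Since $\delta$ depends only on $n$, the lemma follows. ∎

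Each repetition leaves a smaller cap. The main result of this section is that with enough premises the cap can be removed altogether. Put $\psi(0)=1$.

**Theorem 3.1.** For every standard pair in $R^n$, the inequality $f\le0$ can be derived by $\psi(n-1)$-cuts at a cost bounded in terms of $n$.

The case $n=1$ is Lemma 2.2. Let $n\ge2$, assume the theorem in dimension $n-1$, and put $k=\psi(n-1)$. By (1.3), $k\ge n$ and $k\ge\psi(n-2)+1$. Hence Lemma 3.2, and Lemma 3.1 with $\eta=0$, use only $k$-cuts. They allow us to round inequalities that are known to hold only on the cap.

**Lemma 3.3.** Under this induction hypothesis, let $(P,f)$ be a standard pair in $R^n$. Let $\ell$ be primitive and $N$ a positive integer, with

$$-1+1/N\le\ell\le N\quad\text{on the cap}.$$

Then $k$-cuts of cost bounded in terms of $n$ and $N$ make $\ell$ strictly positive on the remaining cap.

Proof: We may assume the cap is not empty. By (F4) we may divide $f$ by its maximum on $P$, so that $f(p)=1$ for some $p\in P$.

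Put $t=1/(2N(N+1))$. If $q\in P$ and $\ell(q)=-1$, then $\ell\le-1+1/(2N)$ at $(1-t)q+tp$. This point is outside the cap, and therefore $f(q)\le-t$.

Let $M$ be the constant of Lemma 3.1 for $\eta=0$. Use Lemma 3.2 to derive $f\le t/(3M)$. Lemma 3.1 then applies to $3Mf/t$, and leaves a cap that misses $\{\ell=0\}$. By convexity, either $\ell>0$ on this cap or $-1<\ell<0$ on it. In the second case Lemma 2.2 makes the cap empty. ∎

Proof of Theorem 3.1: Call a sequence of standard pairs $(P_m,f_m)$ in $R^n$ *hard* if the least cost of deriving $f_m\le0$ by $k$-cuts tends to infinity. Infinite costs are allowed. Suppose a hard sequence exists.

Hardness is preserved by taking subsequences, by affine unimodular changes of variables, and by adding cuts of cost bounded independently of $m$. The caps $C_m$ of a hard sequence are eventually non-empty. We discard initial terms whenever convenient.

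Let $d\le n$ be the largest integer such that, for some hard sequence, the first $d$ coordinates are uniformly bounded on the caps. By (F3), $d\ge1$. Let $\pi$ be the projection onto these coordinates.

By Blaschke's selection theorem, there are hard sequences for which the closures of $\pi(C_m)$ converge in the Hausdorff metric to a non-empty compact convex set. Call any such set a *limit*. Choose a limit $D$ with as few integer points as possible.

We shall use the following operation.

**(∗)** Suppose $\ell$ is primitive on $R^d$ and $\ell>-1$ on a limit. Then Lemma 3.3 applies to $\ell\circ\pi$, with the same $N$ for all large $m$. We obtain a hard sequence with $\ell\circ\pi>0$ on its caps. A subsequence has a limit contained in the old limit and in $\{\ell\ge0\}$.

STEP 1: *We may assume that $D$ is a polytope with integer vertices.* Enclose $D$ in a rational polytope with the same integer points. Chvátal's theorem [9], [22; chapter 23] says that this polytope is reduced to its integer hull by finitely many cuts $\ell\ge0$, where each $\ell$ is primitive and exceeds $-1$ on the preceding polytope. Apply (∗) to these functions in turn. The resulting limit lies in $\operatorname{conv}(D\cap Z^d)$. By minimality it contains all of $D\cap Z^d$, so it equals this hull. We take it as $D$.

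STEP 2: *$D$ has dimension $d$.* Otherwise some primitive $\ell$ vanishes on $D$. Applying (∗) to $\ell$ and then to $-\ell$ makes the caps empty, which is impossible.

STEP 3: *$D$ is hollow.* Suppose it has an interior integer point, which we translate to $0$. For large $m$, the convex set $\pi(C_m)$ contains a fixed ball about $0$ and is contained in another. Thus there is a fixed $\theta>0$ with $-\theta\pi(C_m)\subseteq\pi(C_m)$.

If $d=n$, the cap contains an integer point, a contradiction. If $d<n$, apply (F3) in the space $\pi^{-1}(0)$, and put $W=W_{n-d}$. After an affine unimodular change of the last $n-d$ coordinates, depending on $m$, the coordinate $y=x_{d+1}$ satisfies

$$0<y<W\quad\text{on }C_m\cap\pi^{-1}(0).$$

Separate $(0,W)$ from the convex image of $C_m$ under $(\pi,y)$. Since $0$ is interior to $\pi(C_m)$, the separating inequality has the form

$$y\le W+s_m\cdot\pi\quad\text{on }C_m$$

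for a real vector $s_m$. Given $x\in C_m$, choose $x'\in C_m$ with $\pi(x')=-\theta\pi(x)$. The point $(\theta x+x')/(1+\theta)$ lies in $C_m\cap\pi^{-1}(0)$, so

$$0<\theta y(x)+y(x')\le\theta\,\bigl(y(x)-s_m\cdot\pi(x)\bigr)+W.$$

Hence $-W/\theta<y-s_m\cdot\pi\le W$ on $C_m$. Round $s_m$ down in each component. The function $y-\lfloor s_m\rfloor\cdot\pi$ is still uniformly bounded on the caps, and it can replace $y$ as a coordinate. This contradicts the choice of $d$.

STEP 4: *$d\le n-1$.* Suppose $d=n$, and put $h_m=\max_{P_m}f_m$. By step 2, the affine functions $f_m/h_m$ take values in $(0,1]$ on a fixed ball. A subsequence therefore converges to an affine function $\hat f$. Its maximum on $D$ is $1$, and is attained at a vertex.

Use Lemma 3.2 and (F4) to derive $f_m/h_m\le\frac12$ at bounded cost. We obtain a limit inside $D\cap\{\hat f\le\frac12\}$. It has fewer integer points than $D$, a contradiction.

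STEP 5: *Conclusion.* The polytope $D$ has a fence $\ell_1,\dots,\ell_t$ with $t\le\psi(d)\le k$. Apply (∗) to each member, so that every $\ell_i\circ\pi$ is positive on the caps. Lemma 2.1 now derives $f_m\le0$ at a cost bounded independently of $m$. This contradicts hardness. ∎

We can now collect the upper bounds of Theorems 1.1 and 1.2. We may take $G$ to be an integer.

*Any $k$.* Suppose $a$ is an integer vector, $ax\le\beta$ is valid on $P\cap Z^n$, and $ax\le\beta'$ is valid on $P$, where $\beta'\ge\beta$. It is known that $ax\le\beta$ is valid after $(\lfloor\beta'\rfloor-\lfloor\beta\rfloor)\varphi(n)+1$ Chvátal–Gomory rounds, for a function $\varphi$ of $n$ alone [11; Lemma 3]. This gives $O(G)$.

*$k\ge n$.* The pair $(P,(v-cx)/G)$ is standard. Apply Lemma 3.2 with $\varepsilon=\frac12$ a total of $\lceil\log_2 2G\rceil$ times, doubling the function each time. This derives $cx\ge v-\frac12$, and one more cut gives $cx\ge v$. We have used $O(\log G)$ cuts, all of them corner cuts.

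*$k\ge\psi(n-1)$.* If $P$ has an integer point, its integer hull is a rational polyhedron with the same recession cone [22; section 16.2]. Every inequality $f\le0$ valid for the hull can therefore be scaled to give a standard pair. If $P$ has no integer point, take $f\equiv1$. Theorem 3.1 applies in both cases, and an inequality derived by $r$ cuts is valid after $r$ rounds.

*Corner cuts for $n\le3$.* Here $\psi(n-1)=n$. We show by induction on $n$ that every standard pair needs only boundedly many corner cuts. Consider a cut $g\le0$ supplied by Theorem 3.1, for a non-empty polyhedron, whose premises are dependent. They have rank $r<n$. If $r=0$, the cut is redundant. Otherwise a unimodular change gives $Q=Q'\times R^{n-r}$.

Since $g\le B$ on $Q$, the function $g$ depends only on the first $r$ coordinates, and $(Q',g/B)$ is a standard pair. By induction, boundedly many corner cuts derive $g\le0$ from $Q'$. They are also corner cuts for the current polyhedron, and we substitute them for the given cut.

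## 4. Construction of Difficult IP Problems

A round replaces $K$ by the intersection of the sets $\operatorname{conv}(Q\cap Z^n)$, over all $Q\supseteq K$ defined by at most $k$ rational inequalities. Its result is convex, and it preserves inclusion. The examples below maximize the last coordinate over a rational polytope. An integer translation makes all variables non-negative, as they are in [17].

We begin with $n\le k<\psi(n-1)$. The use of a pyramid that keeps a fixed fraction of its height goes back to Cook, Kannan and Schrijver [13]; see also [14].

Put $d=n-1$, and choose a hollow polytope $H\subset R^d$ whose smallest fence has $\psi(d)$ members. Fix a rational interior point $p$, and define

$$P(h)=\operatorname{conv}\bigl((H\times\{0\})\cup\{(p,h)\}\bigr).$$

A point $(x,z)\in P(h)$ with $z>0$ has $x$ in the interior of $H$, so it is not an integer point. Maximizing $z$ over $P(G)$ is therefore a problem with gap $G$.

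**Lemma 4.1.** There are $\delta,\tau>0$ such that for all $h>0$, one round of $k$-cuts applied to $P(h)$ leaves a set containing $P(\tau\lfloor\delta h\rfloor)$.

Proof: Let $\Lambda$ be the set of real affine functions that are non-negative on $H$ and equal $1$ at $p$. It is compact. By Lemma A.2, any $k$ members of $\Lambda$ are all positive at some integer point. Compactness of $\Lambda^k$ gives a finite set $U\subset Z^d$ and a $\delta>0$ such that any $k$ members are all at least $\delta$ at some $u\in U$. Choose $\tau\in(0,1)$ so that

$$(p-\tau u)/(1-\tau)\in H\quad\text{for all }u\in U. \tag{4.1}$$

Let $Q\supseteq P(h)$ be defined by at most $k$ premises $a_iz\le\ell_i(x)$. Then $\ell_i\ge0$ on $H$, and $a_ih\le\ell_i(p)$. If $\ell_i\equiv0$, the premise holds whenever $z\ge0$. Scale each of the other premises so that $\ell_i\in\Lambda$, which gives $a_i\le1/h$.

For some $u\in U$, the integer point $(u,\lfloor\delta h\rfloor)$ therefore lies in $Q$. So do the vertices of $H\times\{0\}$. By (4.1), the convex hull of these integer points contains $(p,\tau\lfloor\delta h\rfloor)$. ∎

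As long as $h\ge2/\delta$, a round preserves at least the fraction $\tau\delta/2$ of the height. Hence $\Omega(\log G)$ rounds are necessary. Since $n<\psi(n-1)$ for $n\ge4$, this also completes the proof of Theorem 1.2.

For problem (1.4) the constants are explicit. Put

$$y_1=x_2+x_3-3,\qquad y_2=x_1+x_3-3,\qquad y_3=x_1+x_2-3.$$

Integer vectors $x$ correspond exactly to integer vectors $y$ with odd sum. The cube $H=\{\|y\|_\infty\le1\}$ is thus a hollow polytope in the $x$ variables, and $x\ge0$ on it. The LP region of (1.4) is $P(G)$, with $p$ the center of the cube.

Let $U$ consist of the six points $y=\pm e_i$. A member of $\Lambda$ has the form $1+b\cdot y$ with $\sum|b_i|\le1$, so it is below $\frac12$ at no more than one point of $U$. For $k\le5$ we may therefore take $\delta=\tau=\frac12$. This gives the bound stated after (1.4).

We turn to $k<n$. For $n=2$, the triangle with vertices $(0,0)$, $(1,0)$, $(\frac12,G)$ is the classical example requiring at least $G$ Chvátal–Gomory rounds [11; Lemma 5]. For $n\ge3$ it suffices to treat $k=n-1$. We exploit the fact that $n-1$ premises always leave a line free.

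Write points as $(x,z)\in R^{n-1}\times R$. Fix a positive integer $G$ and a vector $s>0$ whose components are linearly independent over the rationals. For integer $h$, define the open cone

$$O_h=\{(x,z) : s\cdot x>0,\ z+G\|x\|_\infty<h\}.$$

**Lemma 4.2.** For every $p\in O_{h-1}$ there is a rational polytope $P\subset O_h$ such that $p$ survives one round of $(n-1)$-cuts applied to $P$.

Proof: Suppose not, and take increasing rational polytopes $P_m$ whose union is $O_h$. There are sets $Q_m\supseteq P_m$, each defined by $n-1$ inequalities, with $p\notin\operatorname{conv}(Q_m\cap Z^n)$. Here we pad with the inequality $-1\le0$ if necessary.

Scale the defining affine functions to have coefficient vectors of norm one, and pass to a convergent subsequence. The limits $a_1,\dots,a_{n-1}$ are non-zero and are non-positive on the open set $O_h$. They are therefore negative on it. Put

$$\Omega=\{a_i<0\text{ for all }i\}\supseteq O_h,\qquad Y=\Omega\cap Z^n.$$

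Every finite subset of $Y$ lies in $Q_m$ for large $m$, so $p\notin\operatorname{conv}Y$. Let $K$ be the closure of $\operatorname{conv}Y$. We claim that $q=(0,h-1)$ belongs to $K$.

The claim is clear if $q\in\Omega$. Otherwise some $a_i$ vanishes at $q$. Near $q$, the set $O_h$ coincides with $\{s\cdot x>0\}$, so this $a_i$ is a negative multiple of $s\cdot x$.

The linear parts of the $a_i$ have a common zero $r=(r_x,r_z)\ne0$. The set $\Omega$ is invariant along the line spanned by $r$, and $s\cdot r_x=0$. If $r_x=0$, then $\Omega$ is the whole half-space $\{s\cdot x>0\}$. Since $n\ge3$, we can then choose another such line. So we may assume $r_x\ne0$.

Let $V$ be the smallest rational subspace containing $r$. It contains a rational vector with non-zero $x$ part, and $s\cdot x\ne0$ at that vector. Hence there are arbitrarily short $e\in V$ with $q+e\in O_h$.

Fix such an $e$. By Kronecker's approximation theorem, for each $\varepsilon>0$ there are integer vectors $y^+,y^-$ and numbers $t^+\ge0\ge t^-$ with

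$$\|y^\pm-t^\pm r-e\|<\varepsilon.$$

For small $\varepsilon$, both points $q+y^\pm$ lie in $Y$, and the segment between them passes within $\varepsilon$ of $q+e$. Thus $q+e\in K$. Letting $e\to0$ proves the claim.

Since $O_h+O_0\subseteq O_h$, the linear parts of the $a_i$ are non-positive on $O_0$. Therefore $Y+(O_0\cap Z^n)\subseteq Y$. Rational directions are dense in $O_0$, so $K\supseteq q+O_0=O_{h-1}$. An open subset of $K$ lies in $\operatorname{conv}Y$. This gives $p\in\operatorname{conv}Y$, a contradiction. ∎

Choose a rational point $p\in O_0$ with last coordinate greater than $-1$, and put $T_0=\{p\}$. For $h=1,\dots,G$, apply Lemma 4.2 to each vertex of $T_{h-1}$, and let $T_h\subset O_h$ be the convex hull of the resulting polytopes. One round applied to $T_h$ leaves a set containing $T_{h-1}$.

Let $P$ be the convex hull of $T_G$ and the integer point $(e_1,-1)\in O_G$. Every integer point of $O_G$ has $x\ne0$, and hence $z<0$. The integer maximum of $z$ over $P$ is thus $-1$, and the gap is less than $G+1$. But $p$ survives $G$ rounds. Therefore $R_{n,n-1}(G+1)>G$, and the proof of Theorem 1.1 is complete.

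## 5. Conclusions

In fixed dimension, the $n$ rows supplied by an LP basis are exactly enough to make the worst-case number of rounds logarithmic in the gap. With one row fewer, it has the same order as for Chvátal–Gomory cuts. A bound independent of the gap requires exactly $\psi(n-1)$ rows, and a basis supplies that many only when $n\le3$. From four variables on, no choice of bases, multipliers or surrogate constraints removes the logarithm from the procedure of [17].

Two questions remain. We have determined $\psi(d)$ only within a factor of two for $d\ge4$. We also have no explicit bound for the constant in Theorem 3.1, nor an efficient method for finding the cuts that it provides.

## Appendix A. Fences of Hollow Polytopes

**Lemma A.1.** The relations (1.3) hold.

Proof: Write the facet inequalities of a hollow polytope as $\ell_i\ge0$ with $\ell_i$ primitive. The system $\ell_i\ge1$ has no integer solution. Doignon's theorem [16] says that some subsystem of at most $2^d$ inequalities also has none. Thus $\psi(d)\le2^d$.

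A fence has at least two members, so $\psi(1)=2$. For $d\ge2$, consider

$$H=\Bigl\{(y,t)\in R^{d-1}\times R:\ \sum_j|2y_j-t|\le(d-1)t,\ \ t\le2\Bigr\}.$$

Its vertices are the origin and the points $(\mathbf 1\pm(d-1)e_j,\,2)$. An interior integer point would have $t=1$ and $\sum_j|2y_j-1|<d-1$, which is impossible. So $H$ is hollow.

Take the points $(y,1)$ with $y\in\{0,1\}^{d-1}$, together with $(\mathbf 1,2)$. These $2^{d-1}+1$ integer points lie in the relative interiors of distinct facets, so the midpoint of any two is interior to $H$. A member of a fence can therefore vanish at no more than one of them. Some member must vanish at each, and hence $\psi(d)\ge2^{d-1}+1$.

Every hollow polygon lies in a strip $0\le\ell\le1$ with $\ell$ primitive, or is unimodularly equivalent to the triangle with vertices $(0,0)$, $(2,0)$, $(0,2)$ [20]. This gives $\psi(2)=3$.

Up to unimodular equivalence, every hollow polytope in $R^3$ lies in one of fourteen integral polyhedra without interior integer points [2; Corollary 2]. None of these has more than six facets. The cube of section 4 has an integer point in the relative interior of each of its six facets. So $\psi(3)=6$. This last value is not needed in our other proofs. ∎

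Limits of premises may be irrational, and so section 4 uses the following fact.

**Lemma A.2.** Let $d\ge2$, and let $H\subset R^d$ be a hollow polytope whose smallest fence has $\psi(d)$ members. If $k<\psi(d)$, then any $k$ non-zero real affine functions that are non-negative on $H$ are all positive at some integer point.

Proof: Suppose $\ell_1,\dots,\ell_k$ are a counterexample. The set $S=\{\ell_i\ge0\text{ for all }i\}$ contains $H$ and has no interior integer point.

Suppose first that $S$ is unbounded. By Lovász's theorem (see [3]), a full-dimensional convex set without interior integer points lies in another such set that is the sum of a polytope and a rational subspace $V$. Here $V\ne\{0\}$. Project along $V$, identifying the image of $Z^d$ with $Z^{d'}$, where $1\le d'<d$. The image of $H$ is a hollow polytope. It has a fence with at most $2^{d-1}<\psi(d)$ members, which pulls back to a fence for $H$. This is a contradiction.

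Suppose next that $S$ is bounded. All sufficiently small perturbations of the $\ell_i$ define sets inside one fixed box. Require each perturbed function to have the same sign (positive, zero or negative) as $\ell_i$ at every integer point of the box. These are rational linear equations and strict inequalities in its coefficients, so they have rational solutions arbitrarily close to $\ell_i$.

The resulting functions are non-negative on $H$, and they are not all positive at any integer point. Discard the positive constants among them. Scale each of the others so that its linear coefficients are relatively prime integers, and round its constant term down. Both properties are preserved, because $H$ has integer vertices. We obtain a fence with at most $k$ members, again a contradiction. ∎
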